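\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}

\title{Do You Need Tail Bounds to Explain the Black-Hole Attack?\\
Centrality-Driven Hubness from One Fractional Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Black-Hole Attack on vector databases rests on a theorem of Li et al.: under an explicit condition on the covariance, a point of a Gaussian sample is likely to be closer to the sample centroid than to any other point of the sample. Their proof uses both Laurent--Massart tail inequalities. We give a short, self-contained proof that uses neither. Following an idea of Gallager from coding theory, we bound the failure probability by a single fractional moment. This moment factors over the coordinates, and each factor is controlled by an exact Gaussian integral. The argument proves the theorem for every covariance, sample size and failure probability, and it does so under a weaker hypothesis.
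\end{abstract}

\section{Introduction}

A vector database answers a query by returning the stored vectors nearest to it. Li et al.~\cite{Li} showed that an attacker can exploit this rule by planting vectors near the centroid of the data, or of its clusters. They call this the Black-Hole Attack, and they call the underlying effect \emph{centrality-driven hubness}. Their main theorem~\cite[Theorem~5.3]{Li} establishes the effect for anisotropic Gaussian data under Euclidean distance.

The existing proof places a threshold between two random quantities. It shows that the distance to the centroid is rarely above the threshold and that the distance to the nearest neighbor is rarely below it. Each half needs its own concentration inequality with precise constants, and most of the work lies in those inequalities. The theorem, however, only asks which distance is smaller. This suggests a question: \emph{can we compare the two distances without estimating either of them?}

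We show that we can. First, we condition on the offset of the point from the centroid, apply Markov's inequality to the difference of the squared distances, and raise the result to a power $\rho<1$ before averaging. Second, we observe that in each coordinate there is a power at which the average has a simple closed form. Third, we add up the coordinates and choose the one free parameter.

The paper has two contributions:
\begin{enumerate}
\item We prove the theorem of Li et al.\ with no concentration inequality, either quoted or reproved.
\item The same proof weakens the hypothesis. One of its three deviation terms disappears, the constant $4$ becomes $2\sqrt3$, and $\delta/2$ becomes $\delta$.
\end{enumerate}

\section{Background and Existing Proofs}

Three lines of earlier work are relevant.

\medskip\noindent\textbf{R1: Hubness and Centrality.}
Radovanovi\'c et al.~\cite{RNI} explained that, in high dimension, points near the mean of the data tend to be nearest neighbors of many others. Li et al.~\cite{Li} gave the finite-sample statement studied here, and theirs is the only earlier proof of it that we know. Ben-Tov et al.~\cite{BHS} prove a related bound in a different model, with a fixed adversarial vector and a corpus that is uniform on a sphere.

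\medskip\noindent\textbf{R2: Tails of Quadratic Forms.}
The proof in~\cite{Li} quotes, as its Lemma~5.4, a pair of inequalities due to Laurent and Massart~\cite[Lemma~1]{LM}. For $X\sim\mathcal N(0,A)$ with $A\ne0$, and $t>0$, each of the events
\[
\|X\|^2\ge \operatorname{tr}A+2\sqrt{t\operatorname{tr}A^2}+2t\|A\|_{\mathrm{op}},
\qquad
\|X\|^2\le \operatorname{tr}A-2\sqrt{t\operatorname{tr}A^2}
\]
has probability at most $e^{-t}$. The first is proved by bounding the log-Laplace transform by a function with a pole and then inverting the Legendre transform of that function. The second needs a separate bound and a separate optimization. Recent work on the Hanson--Wright inequality~\cite{Sko,Zie} treats sub-Gaussian vectors and still passes through the Laplace transform of a Gaussian quadratic form.

\medskip\noindent\textbf{R3: Fractional Union Bounds.}
Raising a conditional union bound to a power $\rho\le1$ before averaging is Gallager's device from his proof of the channel coding theorem~\cite{Gal}. Combining it with Markov's inequality and repeated Gaussian integration is standard for Gaussian codebooks; see, for example, Polyanskiy~\cite{Pol}.

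\medskip
Our proof replaces R2 by R3. We do not claim the device itself. What we add is its application to the sample centroid, together with the coordinatewise choice of power in Step~2 below, which handles an arbitrary spectrum without a case distinction.

\section{Model and Overview}

\begin{definition}
Let $n\ge2$, let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d.\ with law $\mathcal N(\mu,\Sigma)$, and let $c=\frac1n\sum_j x_j$. Denote the eigenvalues of $\Sigma$ by $\lambda_1,\dots,\lambda_d\ge0$, and put
\[
m_1=\sum_k\lambda_k,\qquad m_2=\sum_k\lambda_k^2,\qquad L=\max_k\lambda_k,\qquad \alpha=1-\frac1n .
\]
An index $i$ is fixed throughout, and $\|\cdot\|$ is the Euclidean norm.
\end{definition}

\paragraph{Goal.}
We want to bound the probability of the failure event
\[
F=\bigl\{\|x_i-x_j\|\le\|x_i-c\|\ \text{for some } j\ne i\bigr\}.
\]

\paragraph{Tools.}
For a positive random variable $f$, write $M_\rho(f)=(\E f^\rho)^{1/\rho}$. By Jensen's inequality, $M_\rho(f)$ is nondecreasing in $\rho>0$. We also need one integral, which follows by completing the square. If $X\sim\mathcal N(\nu,\sigma^2)$ with $\sigma\ge0$, and $z$ is a real number with $1+z\sigma^2>0$, then
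\begin{equation}\label{eq:gauss}
\E\, e^{-zX^2/2}=\frac1{\sqrt{1+z\sigma^2}}\exp\Bigl(-\frac{z\nu^2}{2(1+z\sigma^2)}\Bigr).
\end{equation}

\paragraph{Proof Overview.}
Step~1 bounds $\Pr(F)$ by a product with one factor for each eigenvalue. Step~2 bounds a single factor using~\eqref{eq:gauss}. Step~3 multiplies the bounds.

\section{Theoretical Analysis of Centrality-Driven Hubness}

The following example shows the size of the gain in the hypothesis.

\begin{example}
Take a cluster of $n=100$ vectors with $\Sigma=I_d$, and let $\delta=0.05$. The condition of Li et al., which is~\eqref{eq:old} below, holds exactly when $d\ge245$. Condition~\eqref{eq:new} holds exactly when $d\ge101$.
\end{example}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\tau_1=\log\frac1\delta$ and $\tau_2=\log\frac{n-1}\delta$. If $\Sigma\neq0$ and
\begin{equation}\label{eq:new}
(2-\alpha)\,m_1\ \ge\ 2\sqrt{3m_2\tau_2}+2\alpha L\tau_1,
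\end{equation}
then
\begin{equation}\label{eq:concl}
\Pr\Bigl(\min_{j\ne i}\|x_i-x_j\|>\|x_i-c\|\Bigr)\ \ge\ 1-\delta .
\end{equation}
In particular, we recover \cite[Theorem~5.3]{Li}: with $t_1=\log\frac2\delta$ and $t_2=\log\frac{2(n-1)}\delta$, conclusion~\eqref{eq:concl} holds whenever
\begin{equation}\label{eq:old}
2\bigl(m_1-2\sqrt{m_2t_2}\bigr)\ >\ \Bigl(1-\frac1n\Bigr)\bigl(m_1+2\sqrt{m_2t_1}+2Lt_1\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:old} says that $(2-\alpha)m_1>4\sqrt{m_2t_2}+2\alpha\sqrt{m_2t_1}+2\alpha Lt_1$. It excludes $\Sigma=0$, and it implies~\eqref{eq:new} because $4>2\sqrt3$, $t_1>\tau_1$ and $t_2>\tau_2$. So it suffices to prove the first assertion. Let $s>0$, to be chosen in Step~3, and put $\rho=1/(1+\alpha sL)$.

\medskip\noindent
\emph{Step 1 (one bound for all neighbors).}
Pick $j\ne i$, and set $a=\sqrt s\,(x_i-c)$ and $b=\sqrt s\,(x_i-x_j)$. In an orthonormal eigenbasis of $\Sigma$, the coordinate pairs $(a_k,b_k)$ are independent centered Gaussian vectors with
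\[
\E a_k^2=\alpha s\lambda_k,\qquad \E a_kb_k=s\lambda_k,\qquad \E b_k^2=2s\lambda_k .
\]
This law does not depend on $j$. Conditionally on $a$, the union bound and Markov's inequality therefore give
\[
\Pr(F\mid a)\le(n-1)\,\E\bigl[e^{(\|a\|^2-\|b\|^2)/2}\bigm|a\bigr]=(n-1)\prod_kf_k,
\qquad f_k:=\E\bigl[e^{(a_k^2-b_k^2)/2}\bigm|a_k\bigr].
\]
Since $\rho\le1$, we have $\Pr(F\mid a)\le\Pr(F\mid a)^\rho$. The $f_k$ are independent, so averaging over $a$ yields
\begin{equation}\label{eq:product}
\Pr(F)^{1/\rho}\le(n-1)\prod_kM_\rho(f_k).
\end{equation}

\medskip\noindent
\emph{Step 2 (one coordinate).}
Fix $k$, and put $u=s\lambda_k$ and $\theta=1/(1+\alpha u)\ge\rho$. Given $a_k$, the variable $b_k$ is Gaussian with mean $a_k/\alpha$ and variance $v=2u-u/\alpha\ge0$. By~\eqref{eq:gauss} with $z=1$,
\[
f_k=\frac{e^{-ya_k^2/2}}{\sqrt{1+v}},\qquad\text{where } y=\frac1{\alpha^2(1+v)}-1 .
\]
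Now $1+\theta y\,\alpha u=\theta\bigl(1+\frac{u/\alpha}{1+v}\bigr)=\theta\,\frac{1+2u}{1+v}>0$. So~\eqref{eq:gauss} also applies to $a_k\sim\mathcal N(0,\alpha u)$ with $z=\theta y$, and it gives
\begin{equation}\label{eq:exact}
M_\rho(f_k)^2\le M_\theta(f_k)^2=(1+v)^{\alpha u}\Bigl(\frac{1+2u}{1+\alpha u}\Bigr)^{-(1+\alpha u)} .
\end{equation}
The last fraction equals $1+\theta(2-\alpha)u$. Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, and $\theta\le1$, we obtain
\begin{equation}\label{eq:coordinate}
2\log M_\rho(f_k)\le\alpha uv-(2-\alpha)u+\tfrac12(2-\alpha)^2u^2
=-(2-\alpha)u+\bigl(1+\tfrac12\alpha^2\bigr)u^2 .
\end{equation}

\medskip\noindent
\emph{Step 3 (choosing the scale).}
Insert~\eqref{eq:coordinate} into~\eqref{eq:product} and use $\alpha\le1$:
\[
\Pr(F)^{1/\rho}\le(n-1)\exp\Bigl(-\tfrac12s(2-\alpha)m_1+\tfrac34s^2m_2\Bigr).
\]
Take $s=2\sqrt{\tau_2/(3m_2)}$. Then $\frac34s^2m_2=\tau_2$, and~\eqref{eq:new} says that $\frac12s(2-\alpha)m_1\ge2\tau_2+\alpha sL\tau_1$. Hence
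\[
\Pr(F)^{1/\rho}\le(n-1)\,e^{-\tau_2-\alpha sL\tau_1}=\delta^{\,1+\alpha sL}=\delta^{1/\rho}. \qedhere
\]
\end{proof}

\paragraph{Interpretation.}
Li et al.\ read their condition as asking for an effective dimension $m_1^2/m_2$ of order at least $\log(n/\delta)$ and an effective rank $m_1/L$ of order at least $\log(1/\delta)$. Theorem~\ref{thm:main} makes this reading explicit. If
\[
\frac{m_1^2}{m_2}\ge48\log\frac{n-1}\delta
\qquad\text{and}\qquad
\frac{m_1}L\ge4\log\frac1\delta,
\]
then each term on the right of~\eqref{eq:new} is at most $m_1/2$, so~\eqref{eq:concl} holds.

\paragraph{Discussion: Why a Fractional Power.}
One might hope to shorten the proof further by taking $\rho=1$ in~\eqref{eq:product}, which would remove the conditioning. This does not prove the theorem. By the formula for $f_k$, the mean $\E f_k$ is finite only if $1+y\alpha u>0$, that is, only if $1+(2-\alpha)u-(2\alpha-1)u^2>0$. For $n\ge3$ this forces $sL<5$. Jensen's inequality then gives
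\[
\prod_k\E f_k\ge e^{-s(2-\alpha)m_1/2}\ge e^{-4m_1/L},
\]
so the bound with $\rho=1$ says nothing unless $m_1/L>\frac14\log(n-1)$. But for fixed $\delta$, and a spectrum with one large eigenvalue and many tiny ones so that $m_2\le2L^2$, condition~\eqref{eq:old} allows $m_1/L$ of order $\sqrt{\log n}$. The plain union bound charges an unfavorable position of $x_i$ once for each of the $n-1$ other points. The fractional power corrects this overcounting.

\section{Comparison of the Proofs}

Table~\ref{tab:compare} compares the two arguments when each is written out from the Gaussian integral. If the Laurent--Massart inequalities are granted, the deduction in~\cite{Li} takes only a few lines, so the saving lies in never having to prove them. The price is one conditional Gaussian law and the passage to a fractional moment.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two complete proofs.}\label{tab:compare}
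\begin{tabular}{lll}
\toprule
 & \textbf{Li et al.~\cite{Li} with~\cite{LM}} & \textbf{This paper}\\
\midrule
Tail inequalities & two & none\\
Exponential moment estimates & two, one with a pole & one, quadratic in $s$\\
Parameters to optimize & two & one\\
Inversion of a non-quadratic Legendre transform & yes & no\\
Distance thresholds and splitting of $\delta$ & yes & no\\
Conditioning and fractional moment & no & yes\\
Hypothesis & \eqref{eq:old} & \eqref{eq:new}, which is weaker\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The theorem behind the Black-Hole Attack does not require either distance to be estimated separately. Gallager's bound~\eqref{eq:product} reduces it to one coordinate, where the closed form~\eqref{eq:exact} supplies the only estimate needed. The resulting proof is self-contained, covers singular covariances and every $n\ge2$, and gives the conclusion of Li et al.\ under a weaker condition.

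\end{document}
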